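# Deflated Fourier Features: Gaussian-Kernel AUC Maximization with $O(\sqrt T)$ Regret in $\tilde O(dT^{1.69}+d^2T^{1.5})$ Batched Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel rankers for imbalanced data are usually scaled up with random Fourier or Nyström features. For the pairwise hinge loss, worst-case guarantees require about $T$ features on $T$ examples, so training remains quadratic. We break this barrier for the Gaussian kernel, with no assumption on the radius, spectrum or distribution of the data. Our main result is a randomized method that evaluates a signed expansion $f$ of $n$ kernel functions on $\mathbb R^d$ at $n\ge1/\epsilon$ points, using $\tilde O(d\epsilon^{-1.372}+d^2/\epsilon)$ exact arithmetic operations per point. Its error is $\epsilon\|f\|_{\mathcal H}$, plus a term made negligible at polylogarithmic cost. Random Fourier features need $\epsilon^{-2}$ samples for this accuracy. Two consequences follow. (i) On any stream fixed in advance and processed in blocks of $\sqrt T$ examples, online AUC maximization with a convex Lipschitz loss has $O(\sqrt T)$ regret against a kernel ball, in total time $\tilde O(dT^{1.69}+d^2T^{1.5})$. This is subquadratic for $d\le T^{1/4-c}$. (ii) Any $n\times n$ Gaussian kernel matrix can be multiplied by any vector $v$, to error $\zeta\|v\|_2$ for fixed $\zeta$, in time $\tilde O(dn^{1.84}+d^2n^{1.62})$. We also show that a smaller model cannot give the speedup: in dimension $O(T^{1/p})$, for fixed $p$, worst-case excess hinge risk $O(T^{-1/2})$ requires a model of $\Omega(T/\log^pT)$ bits.**

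## I. Introduction

The area under the ROC curve (AUC) is the standard measure of a scoring function when one class is rare. Online AUC maximization replaces it with a convex loss on pairs of examples with opposite labels, and updates the model as examples arrive [2], [3]. A Gaussian kernel makes the model nonlinear. Kernel gradient descent then has $O(\sqrt T)$ regret, but its model grows in every round and its total cost is of order $dT^2$.

Ding, Liu, Zhao and Hoi [1] sought to avoid this cost with two feature maps. Their FOAM algorithm uses data-independent random Fourier features [4], and their NOAM algorithm uses a data-dependent Nyström projection [5]. They observe that their regret bound for FOAM needs order $T$ features, which leaves only a constant-factor saving. They suggest that a small Nyström budget may do better. Behind both algorithms lies one question: *can the worst-case guarantee of the exact kernel method be obtained in less than quadratic time?*

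We answer it positively when computation may be batched. The idea is to make the gains from projection and from sampling multiply. A data-dependent projection of rank $r$ divides the variance of a Fourier feature by about $r$, and averaging $r$ features divides it by $r$ again. The resulting approximation has about $r^2$ coefficients, as an ordinary Fourier model of the same accuracy does. Here, however, the coefficients form small matrices, so a batch of points can be scored by fast matrix multiplication.

We develop this idea into two algorithms.

(i) **Deflated Fourier Features (DFF)** evaluates Gaussian kernel expansions to accuracy essentially $\epsilon\|f\|_{\mathcal H}$, at amortized cost $\tilde O(d\epsilon^{-1.372}+d^2/\epsilon)$ per point in batches of at least $1/\epsilon$ points (Theorem 1). It also gives kernel matrix–vector products with additive error in time subquadratic in $n$, with no sparsity assumption (Theorem 4).

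(ii) **Deflated Online AUC Maximization (DOAM)** has $O(\sqrt T)$ regret on every fixed stream in total time $\tilde O(dT^{1.69}+d^2T^{1.5})$ (Theorem 2). Each of its models depends only on past examples, but scores are computed with a delay of up to $\sqrt T$ rounds.

Theorem 3 complements these results. In polynomial dimension, no model of substantially fewer than $T$ bits attains the kernel method's worst-case statistical rate.

Section II discusses earlier work, Section III gives the algorithms, and Section IV states their guarantees. Section V concludes, and the Appendix contains all proofs.

## II. Related Work

Our results draw on four lines of research.

**AUC Maximization.** Buffer-based methods were introduced in [2] and analyzed further in [3]. Kernel versions with approximate features appear in [1] and [6]. The latter assumes a smooth loss. Its feature count is $O(T)$ in general and smaller for specific kernels.

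**Kernel Approximation.** For the square loss, about $\sqrt T$ random features preserve the basic statistical rate [7]. For nonsmooth losses, savings are known under spectral decay [8]. Spectral approximations [9], [10] use at least as many features as the statistical dimension, which can be of order $T$ at the accuracy needed here. Fast transforms [11] reduce the cost of each Fourier feature, but do not reduce their number.

**Fast Kernel Summation.** The fast Gauss transform [12] is exponential in the dimension. Polynomial approximations give almost linear time for logarithmic dimension and restricted diameter [13]. Hashing, coresets and spherical embeddings [14]–[16] address density estimation, where the weights are nonnegative. A learned model has signed weights, whose $\ell_1$ norm can exceed $\|f\|_{\mathcal H}$ by a factor of $\sqrt T$ or more.

The closest result for signed weights is due to Indyk, Kapralov, Sheth and Wagner [17]. They compute Gaussian matrix–vector products to error $\zeta\|v\|_2$ in subquadratic time, assuming that the entries of the matrix sum to $O(n)$. Theorem 4 removes this assumption. The conditional quadratic lower bounds of [18] concern much higher accuracy.

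**Randomized Linear Algebra.** Several of our ingredients are borrowed.

- Removing a low-rank part before sampling is the principle of the Hutch++ trace estimator [19].
- Our sweep of projections is a form of randomized tensor-train rounding [20], [21].
- The probes are chained sketches in the style of [10].
- That fourth moments suffice for one-sided covariance bounds is known from [22], [23].
- Batched polynomial evaluation by matrix multiplication appears in [24].
- The online algorithm combines projected gradient descent [26] with the logarithmic method [25].

The new step is to keep every residual that tensor-train rounding would discard and estimate it with Fourier features. The total variance is then small for every function, including those with no good low-rank approximation. To our knowledge, no earlier method reaches the distribution-free hinge-loss rate in subquadratic time once $d$ is superlogarithmic.

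## III. Algorithms

### A. Problem Setting

After rescaling the inputs, the kernel is $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$. Let $\mathcal H$ be its reproducing kernel Hilbert space.

The stream is $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$ for $t=1,\dots,T$. Example $t$ is compared with a set $B_t\subseteq\{i<t:y_i\ne y_t\}$. This set depends only on the first $t$ examples and on randomness independent of the learner's. We assume that a uniform element of it can be drawn in constant time. It may be a reservoir buffer, as in [1], or the set of all earlier examples of the other class.

Let $\ell$ be convex and 1-Lipschitz, with a subgradient computable in constant time. The main example is the hinge loss $\ell(s)=(1-s)_+$. Define
$$\mathcal L_t(f)=\frac1{|B_t|}\sum_{i\in B_t}\ell\big(y_t(f(x_t)-f(x_i))\big),$$
with $\mathcal L_t=0$ if $B_t$ is empty. We compete with all $f$ satisfying $\|f\|_{\mathcal H}\le U$. This includes every kernel expansion whose coefficients have $\ell_1$ norm at most $U$.

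Time counts exact arithmetic operations, elementary function evaluations and random draws. Fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. One may take $\omega=2.372$ [27]. Inverses and orthonormal bases of column spaces have the same cost [28, Ch. 16]. The notation $\tilde O$ hides polylogarithmic factors in the sizes, inverse accuracies and inverse failure probability. For complex vectors, $\langle a,b\rangle=a^*b$.

### B. Deflated Fourier Features

We want to evaluate $f=\sum_{i=1}^n\alpha_i\kappa(x_i,\cdot)$ with real coefficients. The construction uses two random objects that do not depend on the data.

*Product features.* Given $\tau\in(0,1/4]$, set
$$J=\lceil\log_2(1/\tau)\rceil,\qquad L=dJ,\qquad \Gamma=C\sqrt{\ln(L/\tau)},$$
where $C$ is a large absolute constant. Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $[1/\Gamma,2/\Gamma]$. Identify each level $l\in[L]$ with a pair $(j,c)\in[J]\times[d]$.

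On the $q=O(\log(L/\tau))$ integers $|a|\le\Gamma^2$, define probabilities $p_l(a)\propto e^{-a^2\theta_j^2/2}$ and frequencies $u_l(a)=a\theta_je_c/\sqrt J$, where $e_c$ is a coordinate vector. Let
$$\phi_l(x)=\big(\sqrt{p_l(a)}\,e^{\mathrm i\,u_l(a)^\top x}\big)_a\in\mathbb C^q,\qquad \Phi(x)=\bigotimes_{l=1}^L\phi_l(x).$$
These are unit vectors, and $\langle\Phi(x),\Phi(x')\rangle$ approximates $\kappa(x,x')$ (Lemma 1). Write $\Phi_{\le l}$ and $\Phi_{>l}$ for the partial products, with $\Phi_{>L}=1$. They are never formed explicitly.

Let $\mathcal P_l$ be the law of $\sum_{m>l}u_m(a_m)$ for independent $a_m\sim p_m$. Then
$$\langle\Phi_{>l}(x),\Phi_{>l}(x')\rangle=\mathbb E_{u\sim\mathcal P_l}\,e^{\mathrm i\,u^\top(x'-x)}.\tag{1}$$

*Probes.* Let $C_2,\dots,C_L$ be independent $2L\times2Lq$ CountSketch matrices. Each column independently has one random sign in a uniformly random row. Let $\xi\in\{\pm1\}^{2L}$ be uniform, and define
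$$S_L=e_1\in\mathbb R^{2L\times1},\qquad S_{l-1}=C_l(I_q\otimes S_l),\qquad s_l=S_l^\top\xi.$$
We call $(s_1,\dots,s_L)$ a probe sequence. One sweep from $l=L$ down to $1$ computes all the numbers $s_l^\top\Phi_{>l}(x)$ in time $O(qL^2)$.

Algorithm 1 absorbs the factors $\phi_l$ one at a time. It carries forward a head $h_l(x)$ of dimension at most $r$, and pairs the residual $\rho_l(x)$ with Fourier features for the remaining factors.

---

**Algorithm 1** Deflated Fourier Features (one copy)

**Input:** $(x_i,\alpha_i)_{i\le n}$ and accuracies $\epsilon,\beta\in(0,1)$.

1. Draw product features with $\tau=\min\{\beta^2/4,\ 1/(16(n+1)^2)\}$.
2. Set $r=\lceil68\,\epsilon^{-1}\sqrt{\ln(16nL)}\rceil$. Draw independent probe sequences $(s_{l,k})_l$ for $k\in[r]$. Set $h_0\equiv1$.
3. **For** $l=1,\dots,L$:
   - Define $v_l(x)=h_{l-1}(x)\otimes\phi_l(x)$.
   - Let the columns of $Q_l$ be an orthonormal basis for the span of the $r$ vectors $\sum_i\alpha_i\,\big(s_{l,k}^\top\Phi_{>l}(x_i)\big)\,v_l(x_i)$.
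   - Define $h_l(x)=Q_l^*v_l(x)$ and $\rho_l(x)=v_l(x)-Q_lh_l(x)$.
   - Draw fresh independent $u_{l,1},\dots,u_{l,r}\sim\mathcal P_l$. Define $z_l(x)=r^{-1/2}\big(e^{\mathrm i\,u_{l,k}^\top x}\big)_k$.
   - Store $M_l=\sum_i\alpha_i\rho_l(x_i)z_l(x_i)^\top$.
4. Store $w=\sum_i\alpha_ih_L(x_i)$.

**Output:** the function $\hat f(x)=\operatorname{Re}\big[h_L(x)^*w+\sum_l\rho_l(x)^*M_l\,\overline{z_l(x)}\big]$.

---

The *DFF structure* with failure probability $\delta$ returns the median of $O(\log(2/\delta))$ independent copies.

### C. Deflated Fourier Features for Online AUC Maximization

DOAM keeps a true kernel expansion as its model and uses DFF only to evaluate it. The evaluation error scales with the norm of the model. The algorithm therefore tracks an estimate $\nu_t$ of $\|f_t\|_{\mathcal H}^2$ and shrinks the model when this estimate is large.

Split the rounds into blocks of length $b=\lceil\sqrt T\rceil$. Let $G_k=f_{kb+1}$ be the model after $k$ blocks, with $G_0=0$. For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit cleared. Every update adds at most two kernel terms and rescales the model, so
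$$G_k=\gamma_kG_{k^-}+D_k.\tag{2}$$
Here $\gamma_k\in(0,1]$ is the product of the scaling factors in blocks $k^-+1,\dots,k$, and $D_k$ collects the terms added in those blocks. Iterating (2) expresses $G_k$ through at most $H=\lfloor\log_2T\rfloor+1$ of the functions $D_j$, with weights in $(0,1]$.

---

**Algorithm 2** Deflated Online AUC Maximization (DOAM)

**Input:** $T,U,\delta$. **Initialize** $f_1=0$, $\nu_1=0$ and $\eta=U/\sqrt T$.

**For** each block $k=1,2,\dots$:

1. Read the block. For each of its rounds, draw $j_t$ uniformly from $B_t$ and put $\psi_t=y_t(\kappa(x_t,\cdot)-\kappa(x_{j_t},\cdot))$. Put $\psi_t=0$ if $B_t$ is empty.
2. Estimate $G_{k-1}$ at all the points $x_t,x_{j_t}$ of the block, using (2) and the stored structures.
3. **For** each round $t$ of the block, in order:
   - Form an estimate $m_t$ of $\langle f_t,\psi_t\rangle$. Use step 2 for the multiple of $G_{k-1}$ in $f_t$, and evaluate the terms added in this block exactly.
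   - Choose $g_t\in\partial\ell(m_t)$. Set $f'=f_t-\eta g_t\psi_t$ and $\nu'=\nu_t-2\eta g_tm_t+\eta^2g_t^2\|\psi_t\|_{\mathcal H}^2$.
   - Set $c_t=1$ if $\nu'\le2U^2$, and $c_t=\sqrt{2U^2/\nu'}$ otherwise.
   - Set $f_{t+1}=c_tf'$ and $\nu_{t+1}=c_t^2\nu'$.
4. Unless this is the last block, build a fresh DFF structure for $D_k$. Use $\epsilon=1/(32H\sqrt T)$, $\beta=1/(16HT)$ and failure probability $\delta/(2T^2)$.

---

The value of a DFF structure at a point does not depend on the other points in the batch. Hence $f_t$ is a function of the first $t-1$ examples and the randomness attached to them. Reading a whole block serves only to speed up the arithmetic.

## IV. Theoretical Analyses

### A. Error Bound for DFF

Write $\mathsf c(\epsilon)=d\,\epsilon^{1-\omega}+d^2/\epsilon$.

**Theorem 1.** Let $f=\sum_{i=1}^n\alpha_i\kappa(x_i,\cdot)$ with arbitrary $x_i\in\mathbb R^d$ and $\alpha_i\in\mathbb R$, and let $\epsilon,\beta,\delta\in(0,1)$. The DFF structure $\hat f$ can be built in time $\tilde O((n+1/\epsilon)\,\mathsf c(\epsilon))$. It can be evaluated on any batch of $n'$ points in time $\tilde O((n'+1/\epsilon)\,\mathsf c(\epsilon))$. For every fixed $x\in\mathbb R^d$, with probability at least $1-\delta$,
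$$|\hat f(x)-f(x)|\le\epsilon\|f\|_{\mathcal H}+\beta\|\alpha\|_1.$$

**Remark.** The cost depends on $1/\beta$ only through logarithms. Ordinary random Fourier features cost $d\epsilon^{-2}$ per point for this accuracy. Any $\omega<3$ improves the exponent of $1/\epsilon$. Strassen's algorithm gives $1.81$, and $\omega=2.372$ gives $1.372$.

### B. Regret Bound for DOAM

**Theorem 2.** DOAM runs in total time $\tilde O(dT^{(\omega+1)/2}+d^2T^{3/2})$. Put $C_\delta=3+6\sqrt{\ln(2/\delta)}$.

(a) For every stream fixed in advance, with probability at least $1-\delta$,
$$\sum_{t=1}^T\mathcal L_t(f_t)-\min_{\|f\|_{\mathcal H}\le U}\sum_{t=1}^T\mathcal L_t(f)\le C_\delta\,U\sqrt T.$$

(b) Let $(x_t^+,x_t^-)$, $t\le T$, be independent draws from $P_+\times P_-$, and let $R(f)=\mathbb E\,\ell(f(x^+)-f(x^-))$. Run DOAM with $\psi_t=\kappa(x_t^+,\cdot)-\kappa(x_t^-,\cdot)$. With probability at least $1-\delta$, the average $\bar f$ of $f_1,\dots,f_T$ satisfies
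$$R(\bar f)\le\min_{\|f\|_{\mathcal H}\le U}R(f)+C_\delta\,U/\sqrt T.$$
The same holds for i.i.d. labelled examples, with $R(f)=\mathbb E\,\ell(yf(x))$ and $\psi_t=y_t\kappa(x_t,\cdot)$.

**Remark.** These bounds match those of exact kernel stochastic gradient descent up to a constant, with no factor of $d$ or $\log T$. The last statement covers the norm-constrained kernel SVM. The leading time exponent is $1.686$ for $\omega=2.372$, and $1.904$ with Strassen's algorithm.

### C. Lower Bound on Model Size

Call a learner an *$S$-bit learner* if its output scorer is determined by a string of $S$ bits together with randomness independent of the data. Random features are thus free of charge. The scorer may be any function, and the sample size is unrestricted.

**Theorem 3.** Fix an integer $p\ge1$, and let $U=2e^{(p+1)/2}$. There are $c,c_p>0$ such that the following holds for all large $k$, with $N=k^p$ and $d=pk+1$. For every $S$-bit learner with $S\le c_pN/\ln^pN$, there are distributions $P_\pm$ on $\mathbb R^d$ on which its output $g$ has pairwise hinge risk
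$$\mathbb E\,R(g)\ge\min_{\|f\|_{\mathcal H}\le U}R(f)+c/\sqrt N.$$

**Remark.** Take $N$ to be a small multiple of $T$. Excess risk $O(T^{-1/2})$ then requires $\Omega(T/\log^pT)$ bits. Dense Fourier, Nyström and fixed-budget methods read their whole model for each example. With words of polylogarithmic length, they therefore need $T^{2-o(1)}$ time to reach this rate in a pass over $T$ examples. For $p=6$, DOAM uses $\tilde O(T^{1.86})$ arithmetic operations on the same distributions.

### D. Kernel Matrix–Vector Products

**Theorem 4.** Let $K_{ji}=\kappa(x_j',x_i)$ for arbitrary points $x_1,\dots,x_n,x_1',\dots,x_n'\in\mathbb R^d$. Given any $v\in\mathbb R^n$ and $\zeta,\delta\in(0,1)$, one can compute $\hat y$ such that $\|\hat y-Kv\|_2\le\zeta\|v\|_2$ with probability at least $1-\delta$, in time
$$\tilde O\big(d\,n^{1.84}\zeta^{-1.38}+d^2n^{1.62}\zeta^{-1}\big).$$

**Remark.** This is the error guarantee of [17], now for every Gaussian kernel matrix. The price is a term quadratic in $d$, which is dominated when $d\le n^{0.22}$.

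## V. Conclusion

For the Gaussian kernel in dimension up to $T^{1/4-c}$, the worst-case guarantee of kernel AUC maximization can be had in subquadratic time. In polynomial dimension the model must remain nearly linear in size. The saving comes from arranging it so that many examples are scored together.

The results are asymptotic and assume exact arithmetic, and we report no experiments. DOAM stores the stream, so it saves time but not memory. We do not know whether the delay of $\sqrt T$ rounds can be removed, or whether the exponent $(\omega+1)/2$ is optimal.

## VI. Appendix

### A. Proof of Theorem 1

We first prove three lemmas.

**Lemma 1.** For fixed $x,x'$, with probability at least $1-\tau$, we have $|\langle\Phi(x),\Phi(x')\rangle-\kappa(x,x')|\le\tau$.

*Proof.* Put $t_c=(x_c-x_c')/\sqrt J$. Level $(j,c)$ contributes the factor $\sum_ap_l(a)\cos(a\theta_jt_c)$.

For $|a|>\Gamma^2$ we have $e^{-a^2\theta_j^2/2}\le e^{-\Gamma^2/4}e^{-a^2\theta_j^2/4}$. Extending $p_l$ to all integers therefore changes the factor by $O(e^{-\Gamma^2/4})$. By Poisson summation, the extended factor equals
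$$\frac{\sum_{m\in\mathbb Z}e^{-(t_c-2\pi m/\theta_j)^2/2}}{\sum_{m\in\mathbb Z}e^{-(2\pi m/\theta_j)^2/2}}.$$

Let $\Delta_{jc}$ be the distance from $t_c$ to $(2\pi/\theta_j)\mathbb Z$. The period is at least $\pi\Gamma$, so the factor is $e^{-\Delta_{jc}^2/2}+O(e^{-\Gamma^2/4})$. All factors have modulus at most one. Hence
$$\Big|\langle\Phi(x),\Phi(x')\rangle-e^{-\sum_{j,c}\Delta_{jc}^2/2}\Big|=O(Le^{-\Gamma^2/4})\le\tau/2.$$

If every $|t_c|\le\pi\Gamma/2$, then $\Delta_{jc}=|t_c|$, and the exponential is exactly $\kappa(x,x')$.

Otherwise, fix $c$ with $|t_c|>\pi\Gamma/2$. Then $\kappa(x,x')\le\tau/2$. Each $\theta_j|t_c|$ is uniform on an interval of length greater than $\pi/2$, and at most half of such an interval lies within $\pi/8$ of $2\pi\mathbb Z$. So with probability at least $1-2^{-J}\ge1-\tau$, some $j$ has $\Delta_{jc}\ge\pi\Gamma/16$. For large $C$, the exponential then also lies in $[0,\tau/2]$. □

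**Lemma 2.** For every $l$ and every complex vector $g$ of the same dimension as $s_l$,
$$\mathbb E|s_l^\top g|^2=\|g\|^2,\qquad\mathbb E|s_l^\top g|^4\le9\|g\|^4.$$

*Proof.* Let a CountSketch matrix $C_l$ have signs $\sigma_i$ and row choices $\pi(i)$. Then
$$\|C_la\|^2=\|a\|^2+2\sum_{i<j}\sigma_i\sigma_j\mathbb 1\{\pi(i)=\pi(j)\}\operatorname{Re}(a_i\bar a_j).$$
The summands are centered and uncorrelated. Thus $\mathbb E\|C_la\|^2=\|a\|^2$ and $\mathbb E\|C_la\|^4\le(1+1/L)\|a\|^4$.

If $g=\sum_ie_i\otimes g_i$, then $\|(I_q\otimes S_l)g\|^2=\sum_i\|S_lg_i\|^2$. Downward induction on $l$, with Minkowski's inequality in $L^2$, gives
$$\mathbb E\|S_lg\|^2=\|g\|^2,\qquad\mathbb E\|S_lg\|^4\le(1+1/L)^{L-l}\|g\|^4\le e\|g\|^4.$$
Finally, $\mathbb E|\xi^\top a|^2=\|a\|^2$ and $\mathbb E|\xi^\top a|^4\le3\|a\|^4$, and $3e<9$. □

**Lemma 3.** Let $Y_1,\dots,Y_r$ be i.i.d. vectors in a subspace of dimension at most $n$, with $\|Y_k\|^2\le B$ and $\mathbb EY_kY_k^*=\Sigma$. With probability at least $1-\delta$,
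$$r\Sigma\preceq2\sum_kY_kY_k^*+8B\ln(n/\delta)\,I.$$

*Proof.* We use the matrix Chernoff bound [29] in the following form. Suppose independent positive semidefinite $n\times n$ matrices have norms at most $\mu$, and their expectations sum to $I$. Then their sum dominates $I/2$ except with probability at most $ne^{-1/(8\mu)}$.

Assume $B>0$ and work in the subspace. Put $\lambda=8B\ln(n/\delta)$ and $A=r\Sigma+\lambda I$. Apply the bound to the matrices $A^{-1/2}Y_kY_k^*A^{-1/2}$, together with $\lambda A^{-1}$ split into deterministic pieces of norm at most $B/\lambda$. This gives $\sum_kY_kY_k^*+\lambda I\succeq A/2$, which is the claim. □

*Proof of Theorem 1.* We show that one copy succeeds with probability at least $3/4$. The median then succeeds with probability $1-\delta$ by Hoeffding's inequality.

**Step 1: passing to a tensor.** Let $F=\sum_i\alpha_i\Phi(x_i)$. Except with probability $1/16$, Lemma 1 holds for all pairs among $x,x_1,\dots,x_n$. In that case,
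$$\|F\|\le\|f\|_{\mathcal H}+\sqrt\tau\|\alpha\|_1,\qquad|\langle\Phi(x),F\rangle-f(x)|\le\tau\|\alpha\|_1.\tag{3}$$
Condition on such product features.

**Step 2: every residual has small operator norm.** Define
$$F_l=\sum_i\alpha_i\Phi_{\le l}(x_i)\Phi_{>l}(x_i)^\top,\qquad R_l=\sum_i\alpha_i\rho_l(x_i)\Phi_{>l}(x_i)^\top.$$
The matrix $F_l$ is a reshaping of $F$. It has Frobenius norm $\|F\|$ and rank at most $n$, and it does not depend on the probes.

By Lemma 2, $Y=F_ls_l$ has second moment $\Sigma=F_lF_l^*$ and satisfies $\mathbb E|a^*Y|^4\le9(a^*\Sigma a)^2$ for all $a$. By Markov's inequality, the event $\|Y\|^2>36\|F\|^2$ has probability at most $1/36$. By Cauchy–Schwarz, this event contributes at most $\frac12a^*\Sigma a$ to $\mathbb E|a^*Y|^2$. Setting $Y$ to zero on it therefore leaves a second moment of at least $\Sigma/2$.

Apply Lemma 3 to the truncations of $Y_{l,k}=F_ls_{l,k}$, $k\in[r]$, and take a union bound over $l$. Except with probability $1/16$, for all $l$,
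$$F_lF_l^*\preceq\frac4r\sum_kY_{l,k}Y_{l,k}^*+\Lambda I,\qquad\Lambda=\frac{576\ln(16nL)}r\|F\|^2.\tag{4}$$

Define $W_1=I$ and $W_{l+1}=(Q_l^*W_l)\otimes I_q$. These matrices are contractions, and $v_l(x)=W_l\Phi_{\le l}(x)$. The vectors that define $Q_l$ are exactly $W_lY_{l,k}$. Hence the contraction $E_l=(I-Q_lQ_l^*)W_l$ annihilates every $Y_{l,k}$, and $R_l=E_lF_l$. Multiplying (4) by $E_l$ on the left and $E_l^*$ on the right gives
$$\|R_l\|_{\rm op}^2\le\Lambda.\tag{5}$$
This deduction is deterministic, so the dependence of $E_l$ on the probes is harmless. Condition on probes satisfying (4).

**Step 3: the estimate is unbiased.** By orthogonality, for any $x,x'$,
$$\langle h_{l-1}(x),h_{l-1}(x')\rangle\langle\phi_l(x),\phi_l(x')\rangle=\langle h_l(x),h_l(x')\rangle+\langle\rho_l(x),\rho_l(x')\rangle.$$
Multiply by $\langle\Phi_{>l}(x),\Phi_{>l}(x')\rangle$ and sum over $l$. The sum telescopes to
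$$\langle\Phi(x),\Phi(x')\rangle=\langle h_L(x),h_L(x')\rangle+\sum_l\langle\rho_l(x),\rho_l(x')\rangle\langle\Phi_{>l}(x),\Phi_{>l}(x')\rangle.\tag{6}$$
Taking $x'=x$ gives
$$\sum_l\|\rho_l(x)\|^2\le1.\tag{7}$$

Before the real part is taken, the output of Algorithm 1 is $h_L(x)^*w+\frac1r\sum_{l,k}X_{l,k}$, where
$$X_{l,k}=\sum_i\alpha_i\langle\rho_l(x),\rho_l(x_i)\rangle\,e^{\mathrm i\,u_{l,k}^\top(x_i-x)}.$$
By (1) and (6), its mean over the frequencies is $\langle\Phi(x),F\rangle$.

**Step 4: the variance is of order $r^{-2}$.** The variables $X_{l,k}$ are independent. Expanding the square and using (1) and (5),
$$\mathbb E|X_{l,k}|^2=\Big\|\sum_i\alpha_i\langle\rho_l(x),\rho_l(x_i)\rangle\Phi_{>l}(x_i)\Big\|^2=\|\rho_l(x)^*R_l\|^2\le\Lambda\|\rho_l(x)\|^2.$$
By (7), the total variance is at most $\Lambda/r\le\epsilon^2\|F\|^2/8$. By Chebyshev's inequality, the deviation from the mean exceeds $\epsilon\|F\|$ with probability at most $1/8$.

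Since $\sqrt\tau+\tau\le\beta$, (3) now gives the stated error. The three failure probabilities sum to $1/4$.

**Step 5: running time.** For each point, the probe values cost $O(rqL^2)$ and the Fourier features cost $O(rdL)$.

At each level, arrange the vectors belonging to the $n$ points as the columns of matrices. Forming the vectors that define $Q_l$, the heads, the residuals and $M_l$ then takes a constant number of matrix products, each with dimensions at most $n$, $qr$ and $r$. Splitting into $r\times r$ blocks, these products and the computation of $Q_l$ cost $O(q(n/r+1)r^\omega)$.

The total, including the random draws, is
$$\tilde O\big((n+r)(qLr^{\omega-1}+qL^2r)\big)=\tilde O\big((n+1/\epsilon)\,\mathsf c(\epsilon)\big).$$
For a batch of $n'$ queries, the heads, the residuals and the vectors $M_l\overline{z_l(x)}$ are products of the same shapes, with $n'$ in place of $n$. One inner product per point and level finishes the evaluation. □

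### B. Proof of Theorem 2

*Proof.* All norms here are in $\mathcal H$. Note that $|g_t|\le1$ and $\|\psi_t\|^2\le2$.

**Accuracy.** Condition on the stream and the sets $B_t$. Each structure uses randomness independent of its input $D_k$. There are at most $T$ structures and $T$ stream points. In part (b) there are at most $2T$ points, and at most $T/2$ structures. So with probability at least $1-\delta/2$, every structure meets the bound of Theorem 1 at every stream point. Assume this event.

We prove by induction that
$$\big|\nu_t-\|f_t\|^2\big|\le\frac{(t-1)U^2}T,\qquad|m_t-\langle f_t,\psi_t\rangle|\le\frac U{2\sqrt T}.\tag{8}$$
The first inequality is trivial for $t=1$. Suppose it holds through round $t$. Since $\nu_s\le2U^2$ always, we have $\|f_s\|\le\sqrt3U$ for $s\le t$.

By (2), every $D_k$ built so far has norm at most $2\sqrt3U$. Its coefficients have $\ell_1$ norm at most $2\eta T=2U\sqrt T$. The estimate $m_t$ uses at most $2H$ structure values, with weights of modulus at most one. Its error is therefore at most
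$$2H\big(2\sqrt3\,U\epsilon+2U\sqrt T\,\beta\big)\le\frac U{2\sqrt T}.$$
The update adds at most $2\eta\cdot U/(2\sqrt T)=U^2/T$ to the error in $\nu$, and multiplying by $c_t^2$ cannot increase that error. This proves (8).

**Regret on the sampled losses.** If $c_t<1$, then $\nu_{t+1}=2U^2$, so $\|f_{t+1}\|\ge U$. In this case $f_{t+1}$ is the projection of $f'$ onto a centered ball of radius at least $U$. Hence, in all cases, $\|f_{t+1}-f\|\le\|f'-f\|$ whenever $\|f\|\le U$. Expanding the square and telescoping gives
$$\sum_tg_t\langle f_t-f,\psi_t\rangle\le\frac{U^2}{2\eta}+\eta T=\tfrac32U\sqrt T.$$
By convexity, the Lipschitz property and (8),
$$\ell(\langle f_t,\psi_t\rangle)-\ell(\langle f,\psi_t\rangle)\le g_t\langle f_t-f,\psi_t\rangle+U/\sqrt T.$$
Therefore
$$\sum_t\big[\ell(\langle f_t,\psi_t\rangle)-\ell(\langle f,\psi_t\rangle)\big]\le\tfrac52U\sqrt T.\tag{9}$$

**Part (a).** Let $f$ minimize $\sum_t\mathcal L_t$ over the ball. It does not depend on the learner's randomness. Given the randomness of earlier rounds, which determines $f_t$, the $t$-th summand of (9) has mean $\mathcal L_t(f_t)-\mathcal L_t(f)$.

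Multiply this summand by the predictable indicator of $\|f_t\|\le\sqrt3U$. The product lies in $[-4U,4U]$. By the Azuma–Hoeffding inequality, except with probability $\delta/2$, the sum of the conditional means exceeds the sum of the products by at most $U\sqrt{32T\ln(2/\delta)}$. On the accuracy event all the indicators equal one, and (a) follows from (9).

**Part (b).** Let $f$ minimize $R$ over the ball. The model $f_t$ is independent of the $t$-th draw, so the $t$-th summand of (9) has conditional mean $R(f_t)-R(f)$. Apply the same martingale bound, and then Jensen's inequality. The coefficients of $\bar f$ are obtained in one backward pass.

**Running time.** The function $D_k$ has at most $2(k-k^-)b$ terms, and these counts sum to $O(TH)$. Since $1/\epsilon=\tilde O(b)$, all constructions together cost $\tilde O(T\,\mathsf c(\epsilon))$.

Each block queries at most $H$ structures on at most $2b$ points, which gives the same total. Exact evaluation within blocks costs $O(db)$ per round. The sum is $\tilde O(dT^{(\omega+1)/2}+d^2T^{3/2})$. □

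### C. Proof of Theorem 3

*Proof.* We construct a random problem on which a kernel function gains order $N^{-1/2}$ over a fixed baseline, while a short description gains only $O(1/N)$.

**The distributions.** Let $\mu$ be uniform on the cube of points
$$x=(1,\xi_1/\sqrt k,\dots,\xi_p/\sqrt k),\qquad\xi_j\in\{\pm1\}^k.$$
Let $\chi(x)\in\mathbb R^N$ be the tensor product of the last $p$ blocks of $x$. On the cube, $\|\chi(x)\|=1$ and $\mathbb E_\mu\chi\chi^\top=I/N$.

Draw $w\sim\mathcal N(0,I_N)$. Put $P(x)=w^\top\chi(x)+4$ and $A=\{P\ge0\}$. For a standard normal $Z$, define the absolute constants
$$c_0=\mathbb E\min\{(-Z-4)_+,1\},\qquad a=c_0/40,\qquad\theta=a/2.$$
On the cube, give $P_+$ the density $\theta\mathbb 1_A$ and $P_-$ the density $\theta(a\mathbb 1_A+\mathbb 1_{A^c})$ with respect to $\mu$. Each puts its remaining mass, which is at least $1-\theta$, at the origin.

Let $R_0$ be the risk of the baseline scorer, which equals $1$ on the cube and $0$ at the origin. Shift any scorer $g$ so that $g(0)=0$. On the cube, write
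$$g^\downarrow=\min\{(1-g)_+,2\},\qquad g^\uparrow=(g-1)_+.$$
The change in loss relative to the baseline is as follows.

| Positive point | Negative point | Change in loss |
|---|---|---|
| $x$ in the cube | origin | $(1-g(x))_+\ge g^\downarrow(x)$ |
| origin | $x'$ in the cube | $g^\uparrow(x')-g^\downarrow(x')$ |
| $x$ in the cube | $x'$ in the cube | between $-g^\uparrow(x)-g^\downarrow(x')$ and $\lvert g(x)-1\rvert+\lvert g(x')-1\rvert$ |
| origin | origin | $0$ |

Summing the lower bounds gives
$$\begin{aligned}R(g)-R_0&\ge\theta\,\mathbb E_\mu\Big[g^\downarrow\big((1-\theta)\mathbb 1_A-a-\mathbb 1_{A^c}-\theta\big)+g^\uparrow\big((1-\theta)a-\theta\big)\Big]\\&\ge\theta\,\mathbb E_\mu\big[g^\downarrow\,(\tfrac12-2\cdot\mathbb 1_{A^c})\big].\end{aligned}\tag{10}$$

**A good kernel function.** The functions $e^{-\|x\|^2/2}x^m/\sqrt{m!}$, over multi-indices $m$, are orthonormal in $\mathcal H$ [31]. Let $\varepsilon=N^{-1/2}$, and let $x^{(0)}$ denote the first coordinate of $x$. Define
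$$f(x)=e^{(p+1-\|x\|^2)/2}\big[(1+4\varepsilon)x^{(0)}+\varepsilon\,w^\top\chi(x)\big].$$
This function vanishes at the origin and equals $1+\varepsilon P$ on the cube. Its squared norm is $e^{p+1}((1+4\varepsilon)^2+\|w\|^2/N)$, which is at most $U^2$ except with probability $e^{-\Omega(N)}$.

For $f$, the first row of the table contributes zero. Moreover, $f^\uparrow$ is supported on $A$ and $f^\downarrow$ on $A^c$. Averaging over $w$ and using $\mathbb E|P|\le5$,
$$\mathbb E[R(f)-R_0]\le\theta\varepsilon\big(5a-(1-\theta)c_0+10\theta\big)\le-\theta c_0\varepsilon/4.$$
The baseline is also realized in the ball, and $R_0\le2$. Using the baseline whenever $\|f\|_{\mathcal H}>U$ gives
$$\mathbb E\Big[\min_{\|f\|_{\mathcal H}\le U}R(f)-R_0\Big]\le-\theta c_0\varepsilon/4+e^{-\Omega(N)}.\tag{11}$$

**A short description gains little.** Fix the data-independent randomness, and let $\sigma$ be the learner's string. With probability at least $1-1/N$, the realized string has probability at least $2^{-S}/N$. For such a string, the posterior density of $w$ relative to the prior is at most $2^SN$. Its relative entropy from the prior is therefore at most $S+\ln N$.

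Let $M=\mathbb E[ww^\top\mid\sigma]$, with eigenvalues $\lambda_i$. A centered Gaussian maximizes entropy for a given second moment. So the relative entropy is at least
$$\tfrac12\sum_i(\lambda_i-1-\ln\lambda_i)\ge\tfrac14\operatorname{tr}(M-2I)_+.$$
Thus $V(x)=\chi(x)^\top(M-2I)_+\chi(x)$ satisfies $\mathbb E_\mu V\le4(S+\ln N)/N$.

The function $V$ is a sum of squares of degree-$p$ polynomials in independent signs. For each such polynomial $h$ and each $m\ge1$, Bonami's inequality states that $\|h\|_{2m}^2\le(2m-1)^p\|h\|_2^2$ [30, Ch. 9]. By Minkowski's inequality, $\|V\|_m\le(2m)^p\,\mathbb E_\mu V$.

Take $m=\ln N$. For small $c_p$ and large $k$, this norm is at most $2/e$. Markov's inequality then gives $\mu(V>2)\le1/N$. Wherever $V(x)\le2$,
$$\Pr(x\notin A\mid\sigma)\le\frac{\chi(x)^\top M\chi(x)}{16}\le\frac{2+V(x)}{16}\le\frac14.$$

The scorer $g$ is determined by $\sigma$. So the integrand in the last line of (10) has nonnegative conditional mean, except on a set of pairs $(\sigma,x)$ of probability at most $2/N$. It is always at least $-3$. Hence $\mathbb E[R(g)-R_0]\ge-6\theta/N$.

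Together with (11), the excess risk averaged over $w$ is at least $\theta c_0\varepsilon/8$ for large $k$. Some $w$ attains this bound. □

### D. Proof of Theorem 4

*Proof.* If $\zeta<n^{-1/3}$, direct computation in time $O(dn^2)$ meets the bound. Assume otherwise.

Put $k_i=\kappa(x_i,\cdot)$ and $f=\sum_iv_ik_i$, so that $(Kv)_j=f(x_j')$. We first reduce the norm of $f$ by a Nyström step.

Draw a list $\mathcal S$ of $m=\lceil n^{0.7757}\rceil$ independent uniform indices. Define the operators $\Sigma=\sum_{i\le n}k_ik_i^*$ and $\Sigma_{\mathcal S}=\sum_{i\in\mathcal S}k_ik_i^*$. Let $\lambda=8\ln(2n/\delta)\ge2$. By Lemma 3, with probability at least $1-\delta/2$,
$$\Sigma\preceq\frac{n\lambda}m(\Sigma_{\mathcal S}+I).$$

Let $K_{\mathcal S}$ be the Gram matrix of the sampled points. Compute $\gamma=(K_{\mathcal S}+I)^{-1}(f(x_i))_{i\in\mathcal S}$, and set
$$f^\circ=f-\sum_{i\in\mathcal S}\gamma_ik_i=(\Sigma_{\mathcal S}+I)^{-1}f.$$
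By Cauchy–Schwarz, $ff^*\preceq\|v\|_2^2\,\Sigma$. Multiplying on both sides by $(\Sigma_{\mathcal S}+I)^{-1}$ gives
$$\|f^\circ\|_{\mathcal H}^2\le\frac{n\lambda}m\|v\|_2^2.$$
Also $|f(x_i)|\le\sqrt n\|v\|_2$, so $\|\gamma\|_1\le m\sqrt n\|v\|_2$. The coefficients of $f^\circ$ thus have $\ell_1$ norm at most $2n^{3/2}\|v\|_2$.

Evaluate $f-f^\circ$ exactly at the points $x_j'$. Evaluate $f^\circ$ by Theorem 1, with failure probability $\delta/(2n)$ and
$$\epsilon=\frac{\zeta\sqrt m}{2n\sqrt\lambda},\qquad\beta=\frac\zeta{4n^2}.$$
With total probability at least $1-\delta$, every entry has error at most $\zeta\|v\|_2/\sqrt n$, as required.

The time is $O(dnm+m^\omega)+\tilde O((n+1/\epsilon)\,\mathsf c(\epsilon))$. With $\omega=2.372$, we have $m^\omega=O(n^{1.84})$ and $1/\epsilon=\tilde O(n^{0.61215}/\zeta)=\tilde O(n)$. Since $1.372\cdot0.61215<0.84$, the stated bound follows. □
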